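\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}

\title{A Short Proof of Dynamic Programming for\\
Nonparametric Adaptive Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent
\begin{tabular}{l p{370pt}}
\hline\\[-.5em]
\textsc{Abstract:} &
We give a short proof of the main result of Bayraktar and Chen on adaptive
robust control with Wasserstein balls around the empirical distribution. As in
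their work, the horizon is finite, the noise is real valued, the action set is
compact, the dynamics are continuous, and the loss is continuous and bounded
below. We write all the balls as images of one fixed compact set, which removes
set valued analysis from the argument. This yields lower semicontinuous value
functions, a Borel optimal control, and the Bellman principle. One assertion of
the original theorem needs a correction: for an unbounded loss, a worst-case
model may fail to exist. We give an example, and construct a universally
measurable selector that picks a worst-case model wherever there is one. For a
bounded loss there always is one, and the selector can be taken Borel.\\[.5em]
\textsc{Keywords:} & adaptive robust control, Wasserstein distance, quantile
function, dynamic programming, measurable selection.\\
\textsc{MSC2010:} & 49L20, 93E20, 90C39, 90C40, 28B20\\[.5em]
\hline
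\end{tabular}
}

\tableofcontents

\section{Introduction}

In this paper we simplify the solution of the nonparametric adaptive robust
control problem of Bayraktar and Chen \cite{BC22}, which builds on the
parametric framework of \cite{BCCCJ19}. The problem is a game in discrete time.
The controller picks an action, and nature picks the law of the next real valued
noise from a Wasserstein ball around the current empirical distribution. The
action set is compact, the dynamics are continuous, and the terminal loss is
continuous and bounded below. The main result, \cite[Theorem~2.5]{BC22}, asserts
that the solutions of the Bellman equations are lower semicontinuous (l.s.c.)
and upper semianalytic, that there is a Borel optimal control, and that there is
a universally measurable worst-case model selector. Its companion,
\cite[Theorem~2.7]{BC22}, identifies these solutions with the value of the game.
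Our references are to the arXiv version of that paper.

The difficulty is that the ball moves with the state and is not compact in the
Wasserstein metric. In \cite{BC22} it is treated as a set valued map. The
argument uses upper hemicontinuity of the closed balls, openness of the graph of
the open balls, a long proof that the transition kernel is measurable, and the
calculus of semianalytic functions of \cite{BS78}. The simplest alternative
known to us is due to Neufeld, Sester and \v{S}iki\'c \cite{NSS23}; see
\cite{NS24} for a finite horizon version and \cite{HMPY26} for a recent use.
They check that the ball is weakly compact, upper hemicontinuous and lower
hemicontinuous, and then apply Berge's maximum theorem and measurable selection.
For balls of order one, their result concerns bounded continuous rewards, a
Euclidean state and a constant radius. Under Lipschitz assumptions, regularity
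of the value function can also be derived from Wasserstein duality \cite{WB26}.
General theorems on minimax control in Borel spaces are given in
\cite{GHH02,BG22}. We use none of these results.

Our proof rests on one observation. Let $q_\mu$ be the quantile function of
$\mu$. The ball with center $\mu$ and radius $r$ consists of the laws of
\[
q_\mu(U)+r\xi,\qquad U\text{ uniform on }(0,1),\quad \bE|\xi|\le1,
\]
and the joint laws of such pairs $(U,\xi)$ form a compact set that depends on
neither $\mu$ nor $r$. If nature chooses this joint law, both players have fixed
compact action sets. No hemicontinuity has to be checked, and a varying or
vanishing radius needs no separate treatment. The worst-case cost is l.s.c.\
because it is a supremum of l.s.c.\ functions, and one elementary selection
lemma serves both players. The Bellman principle then follows by comparing
finitely many numbers, so we also avoid \cite[Lemma~2.6]{BC22} on the
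measurability of the robust cost of an arbitrary control.

The ingredients are classical. Viewing the members of a Wasserstein ball as
perturbations of its center is common in robust optimization
\cite{MK18,BDOW21}, and weak compactness of the ball is known \cite{YKW22}. The
laws of $(U,\xi)$ are Young measures, or relaxed controls. Parametrization of
set valued maps is a standard device \cite[Chapter~9]{AF90}, and the last step
of our proof is a form of the usual verification argument. Our contribution is
to combine them into a proof in which the ball no longer moves.

One clause of \cite[Theorem~2.5]{BC22} cannot be proved as stated, because it is
false: for an unbounded loss, a worst-case model need not exist. This
phenomenon is known in static problems \cite{MK18,GK23}, and we show that it
occurs in the present model. We replace the clause by a universally measurable
selector that is optimal at every point where an optimizer exists. The other
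assertions of the two theorems are proved with no added assumption. For a
bounded loss we obtain the original clause and more: the selector is Borel and
the value functions are continuous.

Section~\ref{sec:setup} fixes the model. We parametrize the uncertainty sets in
Section~\ref{sec:sets}, state the control problem in Section~\ref{sec:problem},
and solve it in Section~\ref{sec:solution}. Section~\ref{sec:example} contains
the counterexample. In Section~\ref{sec:utility} we return to the utility
maximization problem of \cite{BC22}.

\section{Nonparametric Control Under Model Uncertainty}\label{sec:setup}

Fix integers $T,t_0\ge1$, the horizon and the size of the initial sample, and
put $\cT=\{0,\dots,T\}$ and $\cT'=\{0,\dots,T-1\}$. The controlled process
satisfies
\[
X_{t+1}=S(X_t,\varphi_t,Z_{t+1}),\qquad t\in\cT',
\]
where the noise $Z_{t+1}$ is real valued, $\varphi_t$ lies in a nonempty compact
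metric space $A$, and $S:\bR^n\times A\times\bR\to\bR^n$ is continuous. The loss
$\ell:\bR^n\to\bR$ is continuous and bounded below. In \cite{BC22} the lower
bound is stated within the proof of Theorem~2.5; it makes all the expectations
below well defined in $(-\infty,\infty]$.

Let $\cP_1(\bR)$ be the set of laws with a finite first moment. We identify a
law $F$ with its distribution function and write $q_F$ for its quantile
function. The Wasserstein distance of order one is
\begin{equation}\label{eq:W}
d(F,F')=\int_\bR|F(z)-F'(z)|\,dz=\int_0^1|q_F(u)-q_{F'}(u)|\,du
\end{equation}
(cf.\ \cite[Section~2.2]{Vil03}). It makes $\cP_1(\bR)$ a Polish space, and
convergence in $d$ implies weak convergence. Unless we say ``weak'',
$\cP_1(\bR)$ carries the metric $d$. We use freely the portmanteau, continuous
mapping, Slutsky and Prokhorov theorems \cite[Chapter~1]{Bil99}.

\subsection{Uncertainty Sets and Their Parametrization}\label{sec:sets}

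A new observation $z$ changes the empirical distribution $\mu$ at time $t$ into
\[
R(t,\mu,z)=\frac{(t_0+t)\mu+\delta_z}{t_0+t+1}.
\]
By the first formula in \eqref{eq:W},
$d(R(t,\mu,z),R(t,\mu',z'))\le d(\mu,\mu')+|z-z'|$, so $R(t,\cdot,\cdot)$ is
continuous on $\cP_1(\bR)\times\bR$. The uncertainty sets are
\[
\cC_t(\mu)=\{F\in\cP_1(\bR):d(F,\mu)\le r_t(\mu)\},\qquad t\in\cT',
\]
where $r_t:\cP_1(\bR)\to[0,\infty)$ is any continuous function.

\begin{remark}\label{rem:radius}
The proofs in \cite{BC22} treat the radius as a constant for each $t$, and this
case is clearly covered. So is the data dependent radius defined there. With
$N=t_0+t$ and $0<\alpha<1$, it is $N^{-1/2}$ times the $(1-\alpha)$-quantile of
\[
H=\sum_{i=1}^{N-1}|B(i/N)|\,(z_{(i+1)}-z_{(i)}),
\]
where $B$ is a Brownian bridge and $z_{(1)}\le\dots\le z_{(N)}$ is the ordered
sample. Extend this from empirical distributions to all $\mu\in\cP_1(\bR)$ by
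setting $z_{(i)}=N\int_{(i-1)/N}^{i/N}q_\mu(u)\,du$. By \eqref{eq:W}, the law of
$H$ is then weakly continuous in $\mu$. Its support is $\{0\}$ or $[0,\infty)$,
so its quantile function has no jumps. Weak convergence implies convergence of
quantile functions at continuity points, so the radius is continuous in $\mu$.
\end{remark}

Let $\cK$ be the set of laws on $(0,1)\times\bR$ of pairs $(U,\xi)$ such that
$U$ is uniform and $\bE|\xi|\le1$. We give $\cK$ the weak topology. It is tight
by Markov's inequality and closed by the portmanteau theorem, hence compact and
metrizable. For $\mu\in\cP_1(\bR)$ and $\pi\in\cK$, define
\[
\Gamma_t(\mu,\pi)=\text{the law of }q_\mu(U)+r_t(\mu)\xi,
\qquad\text{where }(U,\xi)\sim\pi.
\]

\begin{lemma}\label{lem:param}
Let $t\in\cT'$. Then $\cC_t(\mu)=\{\Gamma_t(\mu,\pi):\pi\in\cK\}$ for every
$\mu\in\cP_1(\bR)$. The map $\Gamma_t:\cP_1(\bR)\times\cK\to\cP_1(\bR)$ is
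continuous for the weak topology on the target, and Borel for the metric $d$.
\end{lemma}

\begin{proof}
The variables $q_\mu(U)$ and $q_\mu(U)+r_t(\mu)\xi$ couple $\mu$ and
$\Gamma_t(\mu,\pi)$ at cost at most $r_t(\mu)$, so
$\Gamma_t(\mu,\pi)\in\cC_t(\mu)$. Conversely, by \eqref{eq:W}, each
$F\in\cC_t(\mu)$ is obtained from $\xi=(q_F(U)-q_\mu(U))/r_t(\mu)$, or from
$\xi=0$ if $r_t(\mu)=0$.

Let $(\mu_k,\pi_k)\to(\mu,\pi)$ and $(U_k,\xi_k)\sim\pi_k$. The monotone
function $q_\mu$ is continuous almost everywhere and the first marginal of $\pi$
is uniform. By the continuous mapping theorem, $q_\mu(U_k)+r_t(\mu)\xi_k$
converges in law to $\Gamma_t(\mu,\pi)$. Replacing $\mu$ by $\mu_k$ changes this
variable by at most $d(\mu_k,\mu)+|r_t(\mu_k)-r_t(\mu)|\to0$ in $L^1$. Hence
$\Gamma_t(\mu_k,\pi_k)\to\Gamma_t(\mu,\pi)$ weakly.

By \eqref{eq:W} and Fatou's lemma, closed $d$-balls are weakly closed, so their
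preimages under $\Gamma_t$ are closed. These balls generate the Borel
$\sigma$-algebra of the separable space $\cP_1(\bR)$.
\end{proof}

\subsection{The Adaptive Robust Control Problem}\label{sec:problem}

The augmented state $y=(x,\mu)$ lies in $E_Y=\bR^n\times\cP_1(\bR)$. We write
$\cC_t(y)$ and $\Gamma_t(y,\pi)$ for $\cC_t(\mu)$ and $\Gamma_t(\mu,\pi)$. The
state is updated by the continuous map
\[
\mathbf G(t,y,a,z)=(S(x,a,z),R(t,\mu,z)).
\]
Let $Q_t(\cdot\,|y,a,F)$ be the law of $\mathbf G(t,y,a,Z)$ when $Z\sim F$. By
the Slutsky and continuous mapping theorems,
\begin{equation}\label{eq:Q}
(y_k,a_k)\to(y,a),\ \ F_k\to F\text{ weakly}
\quad\Longrightarrow\quad
Q_t(\cdot\,|y_k,a_k,F_k)\to Q_t(\cdot\,|y,a,F)\text{ weakly}.
\end{equation}
In particular, $Q_t$ is a Borel stochastic kernel.

A \emph{control} $\varphi$ is a sequence of universally measurable maps
$\varphi_s:E_Y\to A$, $s\in\cT'$. A \emph{model selector} $\psi$ is a sequence
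of universally measurable maps $\psi_s:E_Y\to\cP_1(\bR)$ with
$\psi_s(y)\in\cC_s(y)$ for all $y$. We write $\bE^{\varphi,\psi}_{y,t}$ for the
expectation under which $Y_s=(X_s,\widehat F_s)$, $t\le s\le T$, is the Markov
chain with $Y_t=y$ and transitions
$Q_s(\cdot\,|Y_s,\varphi_s(Y_s),\psi_s(Y_s))$. This chain is well defined, since
universally measurable maps can be composed and universally measurable kernels
can be concatenated \cite[Propositions~7.44 and 7.45]{BS78}. The adaptive robust
control problem started from $y$ at time $t$ is
\begin{equation}\label{eq:problem}
\inf_\varphi\sup_\psi\bE^{\varphi,\psi}_{y,t}[\ell(X_T)].
\end{equation}

\subsection{Solution of the Adaptive Robust Control Problem}\label{sec:solution}

The Bellman equations for \eqref{eq:problem} are $V_T(y)=\ell(x)$ and, for
$t\in\cT'$,
\begin{align}
v_t(y,a,F)&=\int_{E_Y}V_{t+1}(y')\,Q_t(dy'|y,a,F),\nonumber\\
\widetilde v_t(y,a)&=\sup_{F\in\cC_t(y)}v_t(y,a,F),\label{eq:sup}\\
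V_t(y)&=\inf_{a\in A}\widetilde v_t(y,a).\nonumber
\end{align}
By a \emph{response} at time $t$ we mean a map $E_Y\times A\to\cP_1(\bR)$ that
sends each $(y,a)$ into $\cC_t(y)$.

The following lemma is classical (cf.\ \cite[Proposition~7.33]{BS78}). We
include its proof to show how little selection theory is involved.

\begin{lemma}\label{lem:select}
Let $E$ be a metric space, $C$ a nonempty compact metric space, and
$g:E\times C\to(-\infty,\infty]$ l.s.c. Then $h(e)=\min_{c\in C}g(e,c)$ is
l.s.c., and there is a Borel map $\sigma:E\to C$ with $g(e,\sigma(e))=h(e)$ for
all $e$.
\end{lemma}

\begin{proof}
For $b\in\bR$, the set $\{h\le b\}$ is the projection of the closed set
$\{g\le b\}$ along a compact factor, so it is closed. Every nonempty compact
metric space is a continuous image of the Cantor set
\cite[Theorem~4.18]{Kec95}, so for the second claim we may assume that
$C\subset[0,1]$ is the Cantor set. Let $\sigma(e)$ be the smallest minimizer of
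$g(e,\cdot)$. For $s\in[0,1]$, we have $\sigma(e)\le s$ exactly when
$\min_{c\in C\cap[0,s]}g(e,c)=h(e)$. Both sides are l.s.c.\ in $e$, so
$\{\sigma\le s\}$ is Borel.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of this section, each $V_t$, $t\in\cT$, is bounded below
and l.s.c. In particular, it is Borel and upper semianalytic. Moreover, for
every $t\in\cT'$:
\begin{enumerate}
\item[(i)] There is a Borel map $\varphi^*_t:E_Y\to A$ with
$\widetilde v_t(y,\varphi^*_t(y))=V_t(y)$ for all $y$.
\item[(ii)] There are Borel responses $\psi^m_t$, $m\ge1$, with
$v_t(y,a,\psi^m_t(y,a))\to\widetilde v_t(y,a)$ for all $(y,a)$.
\item[(iii)] There is a universally measurable response $\psi^*_t$ with
$v_t(y,a,\psi^*_t(y,a))=\widetilde v_t(y,a)$ at every $(y,a)$ where the
supremum in \eqref{eq:sup} is attained.
\item[(iv)] If $\ell$ is bounded, then $V_t$ is bounded and continuous, the
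supremum in \eqref{eq:sup} is attained at every $(y,a)$, and $\psi^*_t$ can be
taken Borel.
\end{enumerate}
\end{theorem}

\begin{proof}
We use backward induction. Suppose that $V_{t+1}$ is l.s.c.\ and bounded below,
as $V_T$ is. On $E_Y\times A\times\cK$ define
\[
f(y,a,\pi)=v_t(y,a,\Gamma_t(y,\pi)).
\]
This function is bounded below, and it is l.s.c.\ by Lemma~\ref{lem:param},
\eqref{eq:Q} and the portmanteau theorem. By Lemma~\ref{lem:param} again,
\[
\widetilde v_t(y,a)=\sup_{\pi\in\cK}f(y,a,\pi).
\]
Thus $\widetilde v_t$ is a supremum of l.s.c.\ functions, and so is l.s.c.
Lemma~\ref{lem:select} with $C=A$ shows that $V_t$ is l.s.c.\ and gives (i).
Since $V_t\ge\inf V_{t+1}$, the induction is complete.

Each map $\sigma:E_Y\times A\to\cK$ defines a response
$\Gamma_t(y,\sigma(y,a))$, which is Borel or universally measurable when
$\sigma$ is. It therefore suffices to make the remaining selections in $\cK$.

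(ii) Write $f$ as an increasing limit of bounded continuous functions, for
instance $f_m(e)=m\wedge\inf_{e'}\{f(e')+m\operatorname{dist}(e,e')\}$.
Lemma~\ref{lem:select}, applied to $-f_m$ with $C=\cK$, gives a Borel maximizer
$\sigma_m$ of $f_m$. For every $\pi\in\cK$,
\[
\widetilde v_t(y,a)\ge f(y,a,\sigma_m(y,a))\ge f_m(y,a,\sigma_m(y,a))
\ge f_m(y,a,\pi).
\]
Let $m\to\infty$, and then take the supremum over $\pi$.

(iii) The Jankov--von Neumann theorem \cite[Theorems~18.1 and 21.10]{Kec95}
states that if $D$ is a Borel subset of a product of two Polish spaces, then its
projection on the first factor is universally measurable, and $D$ contains the
graph of a universally measurable map defined on that projection. Apply it to
the Borel set $D=\{((y,a),\pi):f(y,a,\pi)=\widetilde v_t(y,a)\}$. Its projection
is the set where the supremum is attained. Off that set, extend the map by a
constant.

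(iv) Suppose inductively that $V_{t+1}$ is bounded and continuous. The first
paragraph, applied to $V_{t+1}$ and to $-V_{t+1}$, shows that $f$ is bounded and
continuous. Lemma~\ref{lem:select}, applied to $-f$, gives a Borel maximizer of
$f$ and shows that $\widetilde v_t$ is upper semicontinuous. Hence the infimum
$V_t$ is bounded and upper semicontinuous, as well as l.s.c.
\end{proof}

Part (iii) is the only place where analytic sets enter, and the Bellman
principle \eqref{eq:dpp} below does not depend on it.

\begin{theorem}\label{thm:dpp}
Under the assumptions of this section, for all $t\in\cT'$ and $y\in E_Y$,
\begin{equation}\label{eq:dpp}
V_t(y)=\inf_\varphi\sup_\psi\bE^{\varphi,\psi}_{y,t}[\ell(X_T)]
=\sup_\psi\bE^{\varphi^*,\psi}_{y,t}[\ell(X_T)].
\end{equation}
Suppose also that the supremum defining $\widetilde v_s(y',\varphi^*_s(y'))$ is
attained for all $t\le s<T$ and $y'\in E_Y$, as it is when $\ell$ is bounded.
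Then the model selector $\bar\psi_s=\psi^*_s(\cdot,\varphi^*_s(\cdot))$ satisfies
$\bE^{\varphi^*,\bar\psi}_{y,t}[\ell(X_T)]=V_t(y)$.
\end{theorem}

\begin{proof}
Fix $(y,t)$ and drop it from the notation. For all $\varphi$, $\psi$ and
$t\le s<T$,
\begin{equation}\label{eq:step}
\bE^{\varphi,\psi}[V_{s+1}(Y_{s+1})]
=\bE^{\varphi,\psi}\big[v_s(Y_s,\varphi_s(Y_s),\psi_s(Y_s))\big].
\end{equation}
If $\varphi=\varphi^*$, the integrand on the right is at most $V_s(Y_s)$. By
iteration, $\bE^{\varphi^*,\psi}[\ell(X_T)]\le V_t(y)$ for every $\psi$. Under
the attainment hypothesis, each step is an equality for $\psi=\bar\psi$.

Now fix any control $\varphi$, and put
$c_s=\sup_\psi\bE^{\varphi,\psi}[V_s(Y_s)]$. Given $\psi$, replace its component
$\psi_s$ by $\psi^m_s(\cdot,\varphi_s(\cdot))$. This does not change the law of
$Y_s$. By \eqref{eq:step}, Theorem~\ref{thm:main}(ii) and Fatou's lemma,
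\begin{align*}
c_{s+1}&\ge\liminf_{m\to\infty}\bE^{\varphi,\psi}
\big[v_s\big(Y_s,\varphi_s(Y_s),\psi^m_s(Y_s,\varphi_s(Y_s))\big)\big]\\
&\ge\bE^{\varphi,\psi}\big[\widetilde v_s(Y_s,\varphi_s(Y_s))\big]
\ge\bE^{\varphi,\psi}[V_s(Y_s)].
\end{align*}
Thus $c_{s+1}\ge c_s$, and so
$\sup_\psi\bE^{\varphi,\psi}[\ell(X_T)]=c_T\ge c_t=V_t(y)$. No subtraction was
used, so both bounds remain valid for infinite values.
\end{proof}

\begin{remark}
The same proof gives \eqref{eq:dpp} if controls and model selectors are both
required to be Borel. It also applies if both may depend on the whole history
$(Y_t,\dots,Y_s)$. Since $Z_{s+1}$ can be read off from $\widehat F_s$ and
$\widehat F_{s+1}$, this covers the game in which both players use strategies
adapted to the observations.
\end{remark}

\subsection{An Example Without a Worst-Case Model}\label{sec:example}

The attainment conditions in Theorems~\ref{thm:main}(iii) and \ref{thm:dpp}
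cannot be dropped, even when the loss is smooth and Lipschitz and the value is
finite.

\begin{proposition}\label{prop:example}
Let $T=n=1$, $S(x,a,z)=z$ and $\ell(x)=\sqrt{1+x^2}$. Let $y=(x,\mu)$ satisfy
$r:=r_0(\mu)>0$. Then $V_0(y)=\int\ell\,d\mu+r$, but $v_0(y,a,F)<V_0(y)$ for all
$a\in A$ and $F\in\cC_0(y)$.
\end{proposition}

\begin{proof}
Here $v_0(y,a,F)=\int\ell\,dF$. We have $|\ell(z)-\ell(z')|<|z-z'|$ whenever
$z\ne z'$. So for $F\in\cC_0(y)$ with $F\ne\mu$,
\[
\int\ell\,dF-\int\ell\,d\mu
=\int_0^1\big(\ell(q_F(u))-\ell(q_\mu(u))\big)\,du<d(F,\mu)\le r.
\]
For $F=\mu$ the difference is $0<r$. Next let $Z=q_\mu(U)$, and let $\xi_k$ be
independent of $U$, equal to $k$ with probability $1/k$ and to $0$ otherwise.
The law $F_k$ of $Z+r\xi_k$ lies in $\cC_0(y)$. Since $\ell(z)\ge z$,
\[
\int\ell\,dF_k-\int\ell\,d\mu=\frac1k\,\bE[\ell(Z+rk)-\ell(Z)]
\ge r-\frac1k\,\bE[\ell(Z)-Z]\longrightarrow r.\qedhere
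\]
\end{proof}

The radius of Remark~\ref{rem:radius} is positive whenever the sample contains
two distinct values, because then $H>0$ almost surely. The example therefore
lies within the model of \cite{BC22}. The proof given there obtains a maximizer
as a weak limit point of a maximizing sequence. That step needs weak upper
semicontinuity of $F\mapsto v_t(y,a,F)$ on the ball. It fails above, where the
maximizing sequence $F_k$ converges weakly to the center $\mu$.

\section{Application to Utility Maximization}\label{sec:utility}

In the portfolio problem of \cite[Section~3]{BC22}, an investor holds a fraction
$a\in A=[0,1]$ of the wealth in a stock with log-return $z$, and the rest in a
bank account with interest rate $\rho>-1$. With risk aversion $\eta>0$,
\[
S(x,a,z)=x\big((1-a)(1+\rho)+ae^z\big),\qquad
\ell(x)=\frac{e^{-\eta x}-1}{\eta}\quad(x\ge0).
\]
Wealth that starts nonnegative stays nonnegative, so we may set $\ell(x)=0$ for
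$x<0$. The loss is then bounded and continuous. By
Theorems~\ref{thm:main} and \ref{thm:dpp}, the value functions are continuous on
$[0,\infty)\times\cP_1(\bR)$ and solve the Bellman equations, and there exist a
Borel optimal trading strategy and a Borel worst-case model selector. In
\cite{BC22}, continuity is the subject of a separate argument.

\end{document}
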